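# THE SHARP RATE OF EXACT COORDINATE MINIMIZATION IN RANDOMLY PERMUTED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** To treat non-separable functions, Guessab and Driouch proposed minimizing in one variable at a time, in a freshly drawn random order. We determine the worst-case rate of this scheme when the one-dimensional problems are solved exactly. Let $f$ be $\mu$-strongly convex on $\mathbb R^n$, with $L$-Lipschitz gradient and coordinatewise Lipschitz constant $\ell$. Put $\kappa=\ell/\mu$ and $\Theta=\min\{\sqrt n,(nL/\ell)^{1/3}\}$. Each sweep multiplies the expected error by at most $1-1/(120\,\Theta\kappa)$. For large $n$ and $n^{40}\le\kappa\le e^{c\sqrt n}$, we construct a function on which this rate is attained, up to absolute constants, for every number of sweeps. Thus random permutations can be slower than independent sampling by a factor of order $\sqrt n$, and this order is optimal. Without convexity, the worst-case number of sweeps needed to find a small gradient is of order $n$ times the bound for independent sampling.

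*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C30, 90C60.

*Keywords and Phrases:* Coordinate minimization, Random permutations, Non-separable functions, Geometric convergence, Lower bounds.

## 1. MOTIVATION AND THEORETICAL BACKGROUND

We study the problem of finding $x_*\in\mathbb R^n$ with
$$f(x_*)=f_*:=\min_{x\in\mathbb R^n}f(x).\tag{1}$$
The method of moving asymptotes [15] approaches (1) through separable models. Guessab and Driouch [3] gave a version whose subproblems have explicit solutions. For non-separable $f$, they proposed to draw a uniformly random permutation and to minimize $f$ in each variable in that order, using their method as the one-dimensional solver [3, Section 4, scheme (50)]. They reported good numerical behaviour and left the analysis open.

This scheme is the nonlinear Gauss–Seidel method with reshuffling. The closest known results are the following.

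- In a fixed order, exact coordinate minimization can cycle on nonconvex functions [12]. For convex functions, rates are given in [1, 6, 10]. Already on quadratics, a fixed order can be much slower than a random one [14].
- If the coordinates are drawn independently, $O(\kappa\log(1/\varepsilon))$ sweeps of $n$ steps suffice for relative accuracy $\varepsilon$ [11]. The proof covers both gradient steps and exact minimization.
- Random permutations have been studied mostly on quadratics [4, 7, 8, 13], where exact minimization is a gradient step. Kim, Lee and Yun [7] prove that permutations beat independent sampling on a class of quadratics, and conjecture an extension to all of them.
- The recent preprint [16] bounds the complexity of randomly permuted coordinate descent on smooth strongly convex functions in terms of a coordinate condition number. It matches the bound with a quadratic in three variables. We do not use this work.

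These results suggest that reshuffling is never essentially worse than independent sampling. For exact minimization of a general function, however, we know of no earlier bound in terms of $n$ and $\kappa$ better than $O(n\kappa\log(1/\varepsilon))$, which comes from counting only the first step of each sweep.

We prove three results.

1. For strongly convex functions, the factor $n$ can be replaced by $\Theta=\min\{\sqrt n,(nL/\ell)^{1/3}\}$ (Theorem 1).
2. The factor $\Theta$ is necessary when $n$ is large and $n^{40}\le\kappa\le e^{c\sqrt n}$ (Theorem 2). So no dimension-free rate holds for exact minimization, even for smooth, strongly convex, unconstrained problems. This is the main result.
3. For nonconvex functions, the full factor $n$ is necessary (Theorem 6).

Section 2 describes the method. Section 3 treats the strongly convex case and Section 4 the nonconvex case. Section 5 compares the rates, and Section 6 concludes.

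## 2. THE METHOD AND THE CLASS OF OBJECTIVE FUNCTIONS

We write $f_{,j}$ and $f_{,,jj}$ for partial derivatives, $e_j$ for the coordinate vectors and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, whose values may change.

**Algorithm 1** (exact coordinate minimization in permuted order)

1. Input $x^{(0)}$. For $k=0,1,\dots$, perform the following *sweep*.
2. Draw a uniformly random permutation $\pi$ of $\{1,\dots,n\}$, independently of the past. Set $x_0=x^{(k)}$.
3. For $s=1,\dots,n$, let $x_s$ minimize $f$ on the line $x_{s-1}+\mathbb Re_{\pi(s)}$. We say that step $s$ *visits* $\pi(s)$.
4. Set $x^{(k+1)}=x_n$.

In Section 3, $f$ is continuously differentiable and satisfies the following assumptions, with $0<\mu\le\ell\le L$.

**Assumption 1.** $f$ is $\mu$-strongly convex.

**Assumption 2.** $|f_{,j}(x+\tau e_j)-f_{,j}(x)|\le\ell|\tau|$ for all $x$, $j$ and $\tau$.

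**Assumption 3.** $\nabla f$ is $L$-Lipschitz.

The first two assumptions imply the third with $L=n\ell$ [11]. We put
$$\kappa=\ell/\mu,\qquad\lambda=L/\ell,\qquad\Theta=\min\{\sqrt n,\ (n\lambda)^{1/3}\}.$$
By Assumption 2, minimizing in $x_j$ lowers $f$ by at least $f_{,j}(x)^2/(2\ell)$. Hence a step in a uniformly distributed coordinate satisfies
$$\mathbb E[f(x)-f(x^+)]\ge\frac{|\nabla f(x)|^2}{2n\ell}.\tag{2}$$
Under independent sampling, (2) applies at every step, and $nk$ steps multiply the expected error by at most $e^{-k/\kappa}$. In Algorithm 1 it applies only to the first step of a sweep. Later, the gradient may be concentrated on coordinates that have already been visited. The question is how fast this concentration can occur.

## 3. CONVERGENCE ANALYSIS

**Theorem 1.** *Under Assumptions 1–3, for every $x^{(0)}$ and every $k\ge0$,*
$$\mathbb E\big[f(x^{(k)})-f_*\big]\le\Big(1-\frac1{120\,\Theta\kappa}\Big)^k\big(f(x^{(0)})-f_*\big).$$

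*Proof.* Normalize $\ell=1$ and consider one sweep from a fixed $x_0\ne x_*$. Put
$$g_s=\nabla f(x_s),\quad d_s=f(x_{s-1})-f(x_s),\quad D=\mathbb E\sum_{s=1}^nd_s,\quad\Delta=f(x_0)-f_*.$$
The function $f-\langle g_s,\cdot\rangle$ is minimal at $x_s$. Since $\langle g_s,x_s-x_{s-1}\rangle=0$, it exceeds its minimum by exactly $d_s$ at $x_{s-1}$. Apply to this function a coordinate step from $x_{s-1}$, a gradient step from $x_{s-1}$, and strong convexity. We obtain, respectively,
$$\|g_s-g_{s-1}\|_\infty^2\le2d_s,\qquad|g_s-g_{s-1}|^2\le2\lambda d_s,\qquad\mu|x_s-x_{s-1}|^2\le2d_s.\tag{3}$$

Let $\tau=\lceil n/\Theta\rceil$, so that $\tau\le n$ and $\tau\le2n/\Theta$. Choose a deterministic $s\in\{0,\dots,\tau-1\}$ with $\mathbb Ed_{s+1}\le D/\tau$. Let $S=\{\pi(1),\dots,\pi(s)\}$ and let $U$ be its complement. Given the past, $\pi(s+1)$ is uniform on $U$, so
$$\mathbb E|(g_s)_U|^2\le2nD/\tau.\tag{4}$$

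We bound the gradient on $S$ in two ways. For $u\le s$, the entry $\pi(u)$ of $g_u$ vanishes. By (3) and the Cauchy–Schwarz inequality, the square of that entry of $g_s$ is at most $2(s-u)\sum_id_i$. Summing over $u$ gives $\mathbb E|(g_s)_S|^2\le\tau^2D$.

Next, (2) gives $|g_0|^2\le2nD$, and (3) gives $\mathbb E|g_s-g_0|^2\le2\lambda sD$. Hence
$$\mathbb E|(g_s)_S|^2\le\frac{2s}n|g_0|^2+4\lambda sD\le8\lambda\tau D.$$
The first bound is used if $\Theta=\sqrt n$, and the second otherwise. In both cases,
$$\mathbb E|(g_s)_S|^2\le16\,\Theta^2D.\tag{5}$$

Let $v=x_0-x_*$. Then $|v|^2\le2\Delta/\mu$ and $\mathbb E|v_S|^2\le(2/\Theta)|v|^2$. The vector $x_s-x_0$ is supported on $S$. The steps are orthogonal, so (3) gives $\mathbb E|x_s-x_0|^2\le2D/\mu$. By convexity, (4) and (5),
$$\Delta-D\le\mathbb E\langle g_s,x_s-x_*\rangle\le\sqrt{2\Theta D}\,|v|+4\Theta\sqrt D\Big(\sqrt{2/\Theta}\,|v|+\sqrt{2D/\mu}\Big).$$
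Put $\beta=\Theta D/(\mu\Delta)$ and divide by $\Delta$. Since $\mu\le1\le\Theta$, we get $1\le10\sqrt\beta+7\beta$. Therefore $\beta\ge1/120$, which is the claim for one sweep. Conditioning on $x^{(k)}$ completes the proof. □

### 3.1 Sharpness study

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $0<\mu\le\ell\le L$ and $n^{40}\le\kappa\le e^{c\sqrt n}$. Then there are a function $f$ satisfying Assumptions 1–3 and a point $x^{(0)}\neq x_*$ such that*
$$\mathbb E\big[f(x^{(k)})-f_*\big]\ge\frac12\exp\Big(-\frac{Ck}{\Theta\kappa}\Big)\big(f(x^{(0)})-f_*\big)\qquad\text{for all }k\ge0.\tag{6}$$
*Moreover, with probability at least $1-e^{-c\sqrt n}$, inequality (6) holds without the expectation for all $k\le e^{c\sqrt n}$.*

We first describe the idea. At the start of a sweep, the useful part of the gradient is spread evenly over a set $W$ of about $n/5$ coordinates. Within $O(t)$ steps, where $t$ is of order $n/\Theta$, the function transfers almost all of it to $t$ coordinates that have just been visited. We call these the *carriers*. They cannot be visited again in that sweep, so little progress is made. In the last $O(t)$ steps the gradient is returned to $W$.

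To do this, the function must know which coordinates have been visited and how far the sweep has advanced. Exact minimization supplies this information, because it takes long steps along nearly flat directions. Such steps mark the carriers and drive a counter.

The counter moves along the edges of a cube, as in Powell's nonconvex example [12]. It is made convex by sorted sums, which are Lovász extensions of concave functions of cardinality [9]. For other convex counterexamples to coordinate minimization, see [2].

### 3.2 Description of the function

In Sections 3.2 and 3.3, $n=5m$ and $m$ is larger than an absolute constant. Fix an integer $t$ with $\sqrt m\le t\le2m^{2/3}$ and a number $R\ge m^{40}$. Set
$$\Lambda=m^2,\quad K=m^6,\quad P=m^{21},\quad a=m^{-2},\quad\nu=m^{-3},\quad\rho=m^{-4},\quad\delta=m^{-5},\quad\theta=m^{-7}.$$

**Variables.** Split the indices into five classes $W,X_0,X_1,A_0,A_1$ of size $m$. Put $X=X_0\cup X_1$ and $A=A_0\cup A_1$. Define
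$$w=\sum_{j\in W}x_j,\qquad z_j=x_j-\frac wm\ \ (j\in W),\qquad y_j=\frac{x_j}K\ \ (j\in X),\qquad y_j=\frac{x_j-w/m}K\ \ (j\in A).$$
The triple $(w,z,y)$, in which $\sum z_j=0$, determines $x$. We use the quadratic forms
$$q(x)=|z|^2+\rho|y|^2,\qquad Q(x)=w^2/R+q(x).$$

**Smoothing.** Fix an even smooth probability density supported in $[-1,1]$. Let $\varphi^{[h]}$ be the convolution of $\varphi$, in each of its variables, with this density rescaled to $[-h,h]$. Smoothing preserves convexity and affine functions. If $|\partial_j\varphi|\le M$, then $|\partial_j^2\varphi^{[h]}|\le CM/h$. For $u\in\mathbb R^m$, let $u_{[1]}\ge\dots\ge u_{[m]}$ be its sorted entries.

**The counter.** A *state* is a pair $\sigma=(p,r)$, with *phase* $p\in\mathbb Z/4$ and $r\in\{1,\dots,m\}$. Its successor is $(p,r+1)$, where $(p,m+1)$ means $(p+1,1)$. We also write $(p,0)$ for $(p-1,m)$. Subscripts of $X_p$, $A_p$, $T_p$ and $\zeta_p$ are read modulo 2. Put
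$$u^0=y_{X_0},\qquad u^1=y_{X_1},\qquad u^2=\mathbf 1-u^0,\qquad u^3=\mathbf 1-u^1.$$
A *vertex of state* $(p,r)$ is a point $y_X\in\{0,1\}^X$ at which $u^{p-1}=\mathbf 1$ and $u^p$ has exactly $r$ ones. At a vertex of state $(p',r')$, the number of ones of $u^p$ is
$$r',\quad m,\quad m-r',\quad0\qquad\text{for }p'=p,\ p+1,\ p+2,\ p+3,\text{ respectively.}\tag{7}$$

Define $\omega_0(u)=-\Lambda\sum_iu_i$ and, for $1\le r\le m$,
$$\omega_r(u)=\Lambda\sum_{i<r}(u_{[i]}-1)-a(u_{[r]}-1)-\Lambda\sum_{i>r}u_{[i]}.$$
These functions are convex, because the weights of the sorted entries are nonincreasing. On a binary vector with $k$ ones, $\omega_r$ equals $0$ if $k=r$, equals $a$ if $k=r-1$, and is at most $a-\Lambda$ otherwise. Put
$$\Omega_{(p,r)}=\omega_r(u^p)+\omega_m(u^{p-1})\quad(r<m),\qquad\Omega_{(p,m)}=\omega_m(u^p)+\omega_0(u^{p+1}).$$
By (7), at a vertex of state $\sigma$ we have
$$\Omega_\sigma=0,\qquad\Omega_{\sigma'}\le\begin{cases}2a&\text{if }\sigma'\text{ is the first or second successor of }\sigma,\\2a-\Lambda&\text{for every other }\sigma'\ne\sigma.\end{cases}\tag{8}$$
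We also use the barrier $B(y)=2\Lambda\sum_{j\in X}\operatorname{dist}(y_j,[0,1])$.

**The carriers.** Define two convex functions on $\mathbb R^m$:
$$N^{\downarrow}(u)=\sum_i|u_i+1|,\qquad N^{\uparrow}(u)=\sum_i|u_i-1|+2\Big(\sum_i(u_i)_+-t-\tfrac12\Big)_+.$$
If $t<r<m$, put $N_{(p,r)}=N^\uparrow(y_{A_p})+N^\downarrow(y_{A_{p+1}})$. Otherwise put $N_{(p,r)}=N^\downarrow(y_{A_0})+N^\downarrow(y_{A_1})$. A class to which $N^\uparrow$ is applied is said to be *rising*.

Let $\operatorname{top}(u)=\sum_{i\le t}u_{[i]}$, and put
$$T_i(y)=\frac{mK}{t^2}\Big(\operatorname{top}^{[1/10]}(y_{A_i})-t\Big),\qquad i=0,1.$$
The gradient of $\operatorname{top}^{[1/10]}$ has entries in $[0,1]$ with sum $t$. So $T_i$ is convex and nondecreasing in $y$, and $\partial T_i/\partial x_j=-1/t$ for $j\in W$. If the entries in a set $I\subset A_i$ of size $t$ exceed the other entries of $y_{A_i}$ by more than $1/5$, then
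$$T_i=\frac{mK}{t^2}\sum_{j\in I}(y_j-1).\tag{9}$$

**The schedule.** Put $\Gamma=t(1-1000\,t/m)$, $\alpha=100\,\Gamma/m$, and
$$\gamma_r=\max\big\{0,\ \min\{r-6t,\ \Gamma,\ m-2-r\}\big\},$$
$$\psi_r=\begin{cases}-\alpha r-200\gamma_r,&r\le m/2,\\-\alpha r+100\Gamma-300\gamma_r,&r>m/2.\end{cases}$$
The two formulas agree when $\gamma_r=\Gamma$. Also $\psi_0=\psi_m=0$, $|\psi_r|\le400t$ and $\alpha\ge1/m$.

**Assembly.** For $\zeta,T\in\mathbb R^2$, define
$$G_0(y,\zeta)=B(y)+\max_{\sigma=(p,r)}\Big\{\psi_r+\tfrac12\gamma_r^2+\gamma_r\zeta_p+\Omega_\sigma(y)+\nu N_\sigma(y)\Big\},\tag{10}$$
$$G_1(y,T)=\min_\zeta\Big\{G_0(y,\zeta)+\tfrac12|T-\zeta|^2\Big\},\qquad G=G_1^{[\theta]}.$$
The function $G$ is smooth and jointly convex. It satisfies
$$0\le\partial_{T_i}G\le t,\qquad\nabla_T^2G\preceq I,\qquad|\partial_{y_j}G|\le4\Lambda,\qquad\partial_{y_j}^2G\le C\Lambda/\theta.\tag{11}$$
Thus $\widehat G(y)=G(y,T_0(y),T_1(y))$ is convex.

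Fix a smooth convex function $\chi$ with $\chi(s)=s_+$ for $|s|\ge1/2$, and put
$$H=\tfrac12q+\widehat G,\qquad\widetilde H=q-P+P\chi\Big(\frac{H-q+P}P\Big),\qquad F=\frac{w^2}{2R}+\widetilde H.$$
Here $\widetilde H$ is a smoothed maximum of $H$ and $q-P$, and $\widetilde H\ge\max\{H,q-P\}$. Finally, let $J$ be the gauge of the convex body $\mathcal C=\{F\le R/2\}$, and define
$$f=\tfrac R2J^2.$$

**Lemma 3.** *The origin is interior to $\mathcal C$. The function $f$ is continuously differentiable, smooth outside the origin, and minimal at the origin. For $x\ne0$,*
$$c\,\frac mR\,I\preceq\nabla^2f(x)\preceq C\Big(1+\frac{m^2}{t^3}\Big)I,\qquad f_{,,jj}(x)\le C.$$

*Proof.* Primes denote derivatives in a direction $\xi\in\mathbb R^n$. The definition of the variables gives
$$|y'|^2\le4|\xi|^2/K^2,\qquad|\xi|^2\le5w'^2/m+2K^2(|z'|^2+|y'|^2).$$
Hence
$$\frac m{5R}|\xi|^2\le Q(\xi)\le2|\xi|^2.\tag{12}$$

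*The function $H$.* A positive semidefinite matrix is bounded by its trace times $I$. So (11) gives $\nabla_y^2G\preceq Cm^{10}I$. Similarly, the Hessian of $T_i$ in $y$ is at most $C(m^2K/t^2)I$. The chain rule yields
$$q(\xi)\le H''\le C|\xi|^2+2(T_0'^2+T_1'^2).\tag{13}$$
For every $\xi$ we have $|T_i'|\le2(m/t^2)\sqrt t\,|\xi|$. For $\xi=e_j$ we have $|T_i'|\le1$.

By (11), $\widehat G$ is $m^8$-Lipschitz in $y$. Also $|\widehat G(0)|\le Cm^3$. Here the upper bound follows from $G_1\le G_0$ and $T_i(0)<0$, and the lower bound from any term of (10) with $\gamma_r=0$. Therefore
$$|\widehat G|\le Cm^3+m^8|y|\le\frac{P+q}{100},\qquad\widehat G'^2\le P\,q(\xi).\tag{14}$$

*The function $F$.* By (14), $\widetilde H=H$ where $q\le P/2$, and $\widetilde H=q-P$ where $q\ge4P$. In between, $(H'-q')^2\le CPq(\xi)$. Consequently
$$Q(\xi)\le F''\le H''+CQ(\xi).\tag{15}$$
Since $|F(0)|\le Cm^3$, the origin is interior to $\mathcal C$.

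Let $x\in\partial\mathcal C$. From $\widetilde H\ge q-P$ we get $Q(x)\le2R$. With (14), this gives $F'^2\le CR\,Q(\xi)$. Using convexity for the lower bound, we find
$$R/3\le b:=\langle\nabla F(x),x\rangle\le CR.$$
We also have $\nabla^2F(x)[x,x]\le CR$. This is immediate if $q(x)\ge4P$. Otherwise, let $\bar x$ have the same $(z,y)$ as $x$ and $w=0$. Then $|\bar x|^2\le8K^2P/\rho=8m^{37}$. By (13) and (15), $\nabla^2F(x)[x,x]\le w^2/R+C\sqrt m\,|\bar x|^2\le CR$.

*The function $f$.* Its Hessian is homogeneous of degree zero, so we may take $x\in\partial\mathcal C$. Differentiating $F(x/J(x))=R/2$ gives
$$J'=F'/b,\qquad J''=\nabla^2F(x)[\xi-J'x,\ \xi-J'x]/b,\qquad f''=R(J'^2+J'').$$
By (15),
$$Q(\xi)\le2Q(\xi-J'x)+2J'^2Q(x)\le2bJ''+4RJ'^2\le Cf''.$$
In the other direction, $RJ'^2\le CQ(\xi)$, so
$$f''\le CF''+CRJ'^2\le C(H''+Q(\xi)).$$
The Hessian bounds now follow from (12) and (13). Homogeneity gives continuous differentiability at the origin. □

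### 3.3 The run of the method

For a state $\sigma=(p,r)$, define the convex function
$$F_\sigma=\frac{w^2}{2R}+\frac q2+\psi_r+\gamma_rT_p+(B+\Omega_\sigma+\nu N_\sigma)^{[\theta]}.$$
Call a point *$\sigma$-regular* if it satisfies the following conditions.

- **(R1)** $y_X$ is within $\delta$, in the maximum norm, of a vertex of state $\sigma$. Moreover, $|y_j|\le2$ on $A$ and $|z_j|\le3$ on $W$.
- **(R2)** $T_0,T_1\le10^4$. If $6t<r<m$, then $T_p\ge-157$.
- **(R3)** If $5t\le r<8t$, then $T_p\le157$. If $m-2t\le r<m$, then $T_p\ge343$.

**Lemma 4.** *We have $F\ge F_\sigma$ everywhere, with equality at $\sigma$-regular points. Hence a $\sigma$-regular minimizer of $F_\sigma$ on a line is the minimizer of $F$ on that line.*

*Proof.* Keeping only the term $\sigma$ in (10) gives
$$G_1(y,T)\ge\psi_r+\gamma_rT_p+B+\Omega_\sigma+\nu N_\sigma.$$
Equality holds if that term attains the maximum in (10) at $\zeta=T-\gamma_re_p$. The inequality $F\ge F_\sigma$ follows by smoothing. At a regular point $q\le P/2$, so $\widetilde H=H$. It remains to check that $\sigma$ attains the maximum for every $(y,T)$ within $\theta$ of its value at a regular point.

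At such a point, each $\Omega_{\sigma'}$ differs from its vertex value by at most $4m\Lambda\delta=4m^{-2}$. Also $0\le\nu N_{\sigma'}\le14m^{-2}$.

Suppose that $\sigma'\neq\sigma$ is not one of the two successors of $\sigma$. By (8) and (R2), its term minus the term of $\sigma$ is at most $-\Lambda+Ct^2<0$.

Now let $\sigma'=(p',r')$ be one of the two successors, and put $h=\gamma_{r'}-\gamma_r$, so that $|h|\le2$. If $p'\neq p$, then $\gamma_r=\gamma_{r'}=0$. In every case, the difference of the two terms is at most
$$\psi_{r'}-\psi_r+hT_p+\tfrac12h^2+Cm^{-2}.$$
We distinguish three cases.

- If $h=0$, then $\psi_{r'}-\psi_r\le-\alpha$.
- If $h>0$, then $5t\le r<8t$ and $\psi_{r'}-\psi_r\le-\alpha-200h$, while $T_p\le158$.
- If $h<0$, then $m-2t\le r<m$ and $\psi_{r'}-\psi_r\le-\alpha-300h$, while $T_p\ge342$.

The difference is therefore at most $-\alpha+Cm^{-2}<0$. □

We start at the point $x^{(0)}\in\partial\mathcal C$ with $w>0$, $z=0$, $y_X=0$ and $y_A=-\mathbf 1$. Its state is $(0,0)$.

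The state is then updated by a purely combinatorial rule. In state $(p,r)$ with $0\le r<m$, exactly $r$ members of $X_p$ have been *flipped* in phase $p$. A visit to an unflipped member of $X_p$ flips it and advances the state. All other visits leave the state unchanged. Flipping $j$ is meant to move $u^p_j$ from near $0$ to near $1$.

Suppose that sweep $k$ starts with
$$\text{state }(p,r_0),\quad p\equiv k\ (\mathrm{mod}\ 4),\quad0\le r_0\le t,\qquad\max_j|z_j|\le2,\qquad|z|^2\le300t.\tag{16}$$
Let $U$ be the set of unflipped members of $X_p$ at that time, and let $z^0$ be the value of $z$. Call the permutation of this sweep *good* if it has two properties.

- **(G1)** Any $t$ consecutive steps visit between $t/6$ and $t/4$ members of $U$, and between $t/6$ and $t/4$ members of $A_p$.
- **(G2)** All partial sums of the numbers $z_j^0$, taken in visiting order, have absolute value at most $t$.

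By [5, Theorem 4], the moment generating function of a sample sum drawn without replacement is at most that of the sum drawn with replacement. So the inequalities of Hoeffding and Bernstein apply. The sets in (G1) have density $1/5-O(t/m)$. The sums in (G2) have mean zero, terms bounded by $2$, and variance at most $300t$ with replacement. Hence, given the past and (16),
$$\mathbb P(\text{the permutation is not good})\le Cme^{-ct}\le e^{-c_1\sqrt n}\tag{17}$$
for an absolute constant $c_1>0$.

A *dilated step* in direction $j$ first replaces $x$ by $(1+\eta)x$, for some $0\le\eta\le m^{10}/R$. It then minimizes $F$ along $e_j$. We show below that Algorithm 1, after normalization by $J$, consists of such steps.

**Lemma 5.** *Consider a finite sequence of dilated steps from $x^{(0)}$. Assume that it follows good permutations and that each step starts on $\partial\mathcal C$. Then:*

*(a) every point produced is regular for the current state, and (16) holds at the start of each sweep;*

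*(b) each line minimization changes $w$ by at most $5$;*

*(c) in each completed sweep, the line minimizations lower $w$ by a total of at most $3204\,t$.*

*Proof.* We use induction on the steps. For each step, let $\sigma$ be the state after the visit. We locate the minimizer of $F_\sigma$ on the line and show that it is $\sigma$-regular. By Lemma 4, it is then the point produced by the step.

At a regular point, (14) gives $|H|\le m^9$. If the point is also on $\partial\mathcal C$ and $w>0$, then
$$|w-R|\le2m^9.\tag{18}$$
Thus $w/R=1+O(m^{-29})$ throughout. Over four sweeps, the dilations move any entry of $z$ or $y$ by at most $m^{-28}$. This error is included in the bounds below.

*Step 1: the timetable.* Let $s$ count the steps of sweep $k$, and let $(p,r)$ be the current state. Property (G1) has the following consequences.

- At $s=12t$ we have $r>t$. At $s=18t$ we have $r<6t$, so $\gamma_r=0$ up to then. By step $18t$, at least $t$ members of $A_p$ have been visited while $A_p$ is rising. The first $t$ of them form the set $I$ of carriers.
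- For $48t\le s\le n-18t$ we have $8t\le r\le m-3t$, and so $\gamma_r=\Gamma$.
- Phase $p$ is completed during the last $t$ steps. Hence the next sweep starts in a state $(p+1,r_0')$ with $r_0'\le t$.

In particular, $A_p$ is not rising at any time during sweeps $k-1$ and $k+1$.

*Step 2: visits to $X$.* Let $j\in X$ be visited. By the definition of $\Omega_\sigma$, the variable $y_j$ enters it through a single term $\omega_i(u)$, where $u$ is one of $u^0,\dots,u^3$ and $i\ge1$. Exactly $i-1$ other entries of $u$ are near $1$, and the remaining other entries are near $0$. Let $d$ be the largest distance to $1$ among those $i-1$ entries, with $d=0$ if $i=1$.

For $1/2<u_j<1-d-2\theta$, the smoothed function $B+\Omega_\sigma$ has slope $-a$ in $u_j$. For $u_j>1+\theta$, its slope is at least $\Lambda$. On $[1/2,2]$ the term $q/2$ adds a slope of size at most $2\rho<a$. So the minimizer satisfies $|u_j-1|\le d+2\theta$.

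Landings near $u^p_j=1$ occur only from the start of phase $p$ to the end of phase $p+1$. There are at most $3m$ of them in this period, and the first has $d=0$. Errors are therefore not passed from one such period to the next. They never exceed $7m\theta<\delta$.

*Step 3: visits to $W$.* Let $j\in W$. As long as $|y_l|\le2$ on $A$,
$$\frac{\partial F_\sigma}{\partial x_j}=z_j+1-\frac{\gamma_r}t+\text{error},\qquad|\text{error}|\le\frac1{2K}.$$
Indeed, the terms with $\rho$ and $\nu$ contribute at most $(4\rho+6\nu)/K$. Since $|z_j|\le3$ before the step, this derivative changes sign within distance $5$. This proves (b), and the new value of $z_j$ is $-(1-\gamma_r/t)$ up to $1/(2K)$.

Let $v$ denote the total decrease of $w$ in the line minimizations of this sweep so far. Let $v_i$ be its value after the $i$-th visit to $W$, let $j_i$ be the index then visited, and put $v_0=0$. Until it is visited, $z_j$ equals $z_j^0+v/m$, up to dilations. Hence
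$$v_i-v_{i-1}=\frac{v_i}m+z^0_{j_i}+g_i,\qquad\Big|g_i-\Big(1-\frac{\gamma_r}t\Big)\Big|\le\frac1K.$$
Put $E_i=\sum_{l\le i}(z^0_{j_l}+g_l)$. The solution of this recurrence is
$$v_i=E_i+\frac1m\sum_{l\le i}\Big(\frac m{m-1}\Big)^{i-l+1}E_l.$$
The coefficients in the last sum, including the factor $1/m$, are positive and have total at most $2$.

Let $Z_i$ be the sum of the nonnegative numbers $1-\gamma_r/t$ over the first $i$ visits to $W$. By (G2), $|E_i-Z_i|\le2t$. Therefore
$$Z_i-6t\le v_i\le3(Z_i+2t).$$
By Step 1, all but at most $66t$ visits to $W$ have $1-\gamma_r/t=1000t/m$. Thus $Z_i\le1066t$ always, $Z_i\le48t$ when $s\le48t$, and $Z_i\ge500t$ when $s\ge n-18t$. We conclude that
$$-6t\le v\le3204t,\qquad v\le150t\ \ (s\le48t),\qquad v\ge494t\ \ (s\ge n-18t).\tag{19}$$
This proves (c).

After its visit, $z_{j_i}=-g_i+(v-v_i)/m+O(1/K)$. So $|z_j|\le3$ throughout the sweep. At its end, at most $66t$ entries are bounded only by $2$, and the others are $O(t/m)$. Hence $|z|^2\le264t+Ct^2/m\le300t$. Together with Step 1, this gives (16) for the next sweep.

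*Step 4: visits to $A$.* Between visits, an entry $y_j$ with $j\in A$ increases by the accumulated decrease of $w$ divided by $mK$, up to dilations. By (19), this drift is $O(t/(mK))$.

If the class of $j$ is not rising, the only terms depending on $y_j$ are $\nu|y_j+1|$, smoothed, and $\rho y_j^2/2$. Since $2\rho<\nu$, the visit puts $y_j$ within $\theta$ of $-1$. By Step 1, all of $y_{A_p}$ is therefore near $-1$ when $A_p$ starts to rise.

At the visit of a carrier, $\gamma_r=0$ and at most $t-1$ other entries are positive. These are all within $O(1/K)$ of $1$. The second term of $N^\uparrow$ vanishes for $y_j\le1.2$, even after smoothing. So the carrier lands within $\theta$ of $1$.

Consider a later visit while the class is rising. The smoothed $N^\uparrow$ has slope $-1$ for $y_j<-\theta$. For $0.55\le y_j\le0.9$ its slope is $+1$, because the $t$ carriers make its second term active. The function $T_p$ is nondecreasing in $y_j$, and by (9) it is constant for $y_j\le0.6$. So the minimizer lies in $[-\theta,0.55]$.

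The carriers are not visited again in sweep $k$. Each is returned to $-1$ in sweep $k+1$. Thus, at all times, the entries of each class lie in $[-1.1,0.6]$, except for at most $t$ carriers near $1$.

*Step 5: regularity.* Condition (R1) has now been checked. Suppose that all carriers of sweep $k$ have landed, and let $\bar v$ be the average of $v$ over their landing times. By (19), $-6t\le\bar v\le150t$. Since $K\theta=1/m$, formula (9) gives, for the rest of the sweep,
$$\Big|T_p-\frac{v-\bar v}t\Big|\le\frac2t\le1.$$
By (19) and Step 1, $T_p\ge-157$ when $6t<r<m$, and $T_p\ge343$ when $m-2t\le r<m$.

For the upper bounds, suppose that the carriers present in a class satisfy $y_j\le1+2\theta+V/(mK)$, with $V\ge0$. Monotonicity of $T_i$ and (9) give $T_i\le1+V/t$, even if fewer than $t$ carriers are present. By (19), we may take $V=156t$ for $A_p$ when $s\le48t$. We may take $V=6414t$ for both classes at all times. This proves (R2) and (R3), and completes the induction. □

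*Proof of Theorem 2.* First let $n=5m$, and run Algorithm 1 on $f$ from $x^{(0)}$. Suppose that the permutations are good. We claim that the normalized iterates $x/J(x)$ form a sequence as in Lemma 5.

Assume this up to a point $\hat x\in\partial\mathcal C$, and let $\mathcal L$ be the next coordinate line through $\hat x$. Try the dilated step with $\eta_0=m^{10}/R$. By Lemma 5 and (18), it ends at a point with $w\ge R+m^{10}/2$ and $|H|\le m^9$. At that point $F>R/2$. Hence the line $(1+\eta_0)\mathcal L$ misses $\mathcal C$.

It follows that $\min_{\mathcal L}J=1/(1+\eta)$ for some $0\le\eta<\eta_0$. The line $(1+\eta)\mathcal L$ meets $\mathcal C$ but not its interior. The point of contact is the next normalized iterate, and it minimizes $F$ on that line. This proves the claim. The step divides $f$ by $(1+\eta)^2$.

At each step, the dilation raises the normalized value of $w$ by $\eta w\ge\eta R/2$. By (18) and Lemma 5(c), over $k$ sweeps we have
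$$\frac R2\sum\eta\le4m^9+3204\,tk.$$
Since $f_*=0$, good permutations therefore give
$$f(x^{(k)})\ge e^{-2\sum\eta}f(x^{(0)})\ge\tfrac12e^{-Ctk/R}f(x^{(0)}).\tag{20}$$

We now choose the parameters. Let $m=\lfloor n/5\rfloor$ and
$$t=\big\lceil\max\{\sqrt m,\ (m^2/\lambda)^{1/3}\}\big\rceil.$$
Then $m^2/t^3\le\lambda$ and $m/t\ge c\,\Theta$. By Lemma 3, there are absolute constants $c_2,C_2$ such that $f$ satisfies Assumptions 1–3 with constants $c_2m/R$, $C_2$ and $C_2\lambda$.

Take $R=c_2m\kappa/C_2$, which exceeds $m^{40}$ for large $n$, and multiply $f$ by $\ell/C_2$. The constants become $\mu$, $\ell$ and $L$. For each of the at most four remaining variables, add $\ell x_j^2/2$ and start at $x_j=0$. This does not affect the run. Now $t/R\le C/(\Theta\kappa)$.

By (17), the first $k$ permutations are all good with probability at least $(1-e^{-c_1\sqrt n})^k$, after decreasing $c_1$ if necessary. Take $c=c_1/2$ in the statement. Then $\Theta\kappa\le e^{c_1\sqrt n}$, so this probability is at least $\exp(-2k/(\Theta\kappa))$. Together with (20), this proves (6). A union bound over $e^{c\sqrt n}$ sweeps proves the last assertion. □

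## 4. THE CASE OF NONCONVEX NON-SEPARABLE FUNCTIONS

Without convexity, (3) fails: a single exact step of negligible gain can change the gradient completely. The first-step bound (2) then turns out to be optimal.

**Theorem 6.** *Let $L,\Delta,\varepsilon>0$.*

*(a) Suppose that $\nabla f$ is $L$-Lipschitz, that $f(x^{(0)})-\inf f\le\Delta$, and that the line minima in Algorithm 1 are attained. Then $\nabla f(x^{(k)})\to0$ almost surely. The first $k$ with $|\nabla f(x^{(k)})|\le\varepsilon$ has expectation at most $2nL\Delta/\varepsilon^2$.*

*(b) There are absolute constants $c,C>0$ with the following property. If $n\ge3$ and $L\Delta\ge C\varepsilon^2$, there is a $C^\infty$ function $f$ and a point $x^{(0)}$, with $\nabla f$ $L$-Lipschitz and $f(x^{(0)})-\inf f\le\Delta$, such that, with probability at least $9/10$, throughout the first $\lfloor cnL\Delta/\varepsilon^2\rfloor$ sweeps every line minimizer is unique and every iterate, including those inside a sweep, has $|\nabla f|>\varepsilon$.*

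*Proof.* (a) Applying (2) to the first step of each sweep gives $\sum_k\mathbb E|\nabla f(x^{(k)})|^2\le2nL\Delta$. Both assertions follow.

(b) Fix an integer $M\ge1$ and put $N=\lfloor nM/50\rfloor$. Write the visited indices as a word, preceded by the two letters $1,2$, and delete immediate repetitions. For such a word $h$, let $j(h)$ be its last letter and $i(h)$ the one before. Appending the letter $i(h)$ is called a *return*.

A return requires two equal letters at distance $2$ or $3$ in the undeleted sequence. They lie on opposite sides of the start of a sweep. Each sweep offers at most five such pairs of positions, and each pair agrees with probability $1/n$. By Markov's inequality, with probability at least $9/10$ there are at most $M$ returns in $N$ sweeps.

Consider the finite tree of words without immediate repetitions that have at most $nN$ appended letters and at most $M$ returns. Assign to each word a point $p_h$, as follows. The root has $p_h=0$. The point $p_{hk}$ is obtained from $p_h$ by replacing its $k$-th coordinate by a positive multiple of $5\sqrt M$ that is used for no other word. Put
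$$V_h=1+(\text{number of returns in }h)+\frac{\text{number of appended letters}}{nN+1}.$$
Choose a smooth radial function $\phi:\mathbb R^n\to[0,1]$, with a fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
$$f(x)=\sum_h\phi\Big(\frac{x-p_h}{\sqrt M}\Big)\Big(-V_h+(x-p_h)_{i(h)}+\tfrac12|x-p_h|^2\Big).$$
The terms have disjoint supports and $1\le V_h\le M+2$. Hence
$$\|\nabla^2f\|\le C_3,\qquad f(0)-\inf f\le3M,\qquad\nabla f(p_h)=e_{i(h)},$$
where $C_3$ is an absolute constant.

Let $hk$ belong to the tree. We claim that the line $p_h+\mathbb Re_k$ meets only the supports of the terms $h$ and $hk$. If it meets that of $h'$, then $p_{h'}$ and $p_h$ agree outside coordinate $k$. Unless $h$ is the root, $p_{h'}$ thus contains the value assigned to $h$ in coordinate $j(h)\ne k$. So $h'$ extends $h$. Any appended letter other than $k$ would change a coordinate other than $k$. This proves the claim.

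On this line, the term $hk$ has its unique minimum $-V_{hk}$ at $p_{hk}$. The term $h$ is at least $-V_h$ if $k\ne i(h)$, and at least $-V_h-1/2$ if $k=i(h)$. Both bounds exceed $-V_{hk}$. So exact minimization moves from $p_h$ to $p_{hk}$.

A visit to $j(h)$ does not move the point. For a word other than the root, this is the line just minimized. For the root, the line meets no other support.

With probability at least $9/10$, all iterates of the first $N$ sweeps are therefore points $p_h$, where $|\nabla f|=1$. Finally, take $M=\lfloor L\Delta/(12C_3\varepsilon^2)\rfloor$ and replace $f$ by
$$x\mapsto\frac{4C_3\varepsilon^2}L\,f\Big(\frac{Lx}{2C_3\varepsilon}\Big).$$
This function has the required constants, and its gradient has norm $2\varepsilon$ at the iterates. □

## 5. COMPARISON OF THE RATES

Table 1 lists worst-case numbers of sweeps, up to absolute constants. One sweep means $n$ coordinate steps or one full gradient step. The target is expected relative error $\varepsilon\le1/4$ in the strongly convex case, and $|\nabla f|\le\varepsilon$ in the nonconvex case.

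| Method | Strongly convex | Nonconvex |
|---|---|---|
| Gradient descent (upper bound) | $\lambda\kappa\log(1/\varepsilon)$ | $L\Delta/\varepsilon^2$ |
| Exact minimization, independent sampling (upper bound) | $\kappa\log(1/\varepsilon)$ | $L\Delta/\varepsilon^2$ |
| Algorithm 1 (upper and lower bound) | $\min\{\sqrt n,(n\lambda)^{1/3}\}\,\kappa\log(1/\varepsilon)$ | $nL\Delta/\varepsilon^2$ |

*Table 1. The lower bounds hold under the hypotheses of Theorems 2 and 6(b).*

For $\lambda\ge\sqrt n$, the loss against independent sampling is of order $\sqrt n$. For $\lambda=1$, Algorithm 1 can be slower than gradient descent by a factor of order $n^{1/3}$, although every one of its steps is optimal on its line.

## 6. CONCLUSION

The permuted scheme of [3], with exact one-dimensional solves, converges geometrically on strongly convex functions. Its worst-case cost exceeds the bound for independent sampling by the factor $\min\{\sqrt n,(nL/\ell)^{1/3}\}$. On nonconvex functions the gradients at the ends of the sweeps still tend to zero, but the factor becomes $n$. Both losses disappear if the coordinates are drawn independently.

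The strongly convex lower bound is proved for large $n$ and $n^{40}\le\kappa\le e^{c\sqrt n}$, and we have not tried to optimize the exponent $40$. The exact worst case outside this range remains open.
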